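# Robust Selective Sampling with an Unknown Link under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selective sampling on adaptively chosen instances in $\mathbb R^d$ when the conditional mean of the label is $\sigma(u^\top x)$, and both $u$ and the monotone link $\sigma$ are unknown. Suppose $\sigma$ is odd and $\sigma(z)/z^{1/\kappa}$ is nondecreasing for $z>0$, where $\kappa$ is a known constant. A deterministic polynomial-time algorithm then matches, up to logarithmic factors, the query bound of Dekel, Gentile and Sridharan for the linear link. It matches their regret bound up to a further factor $d$. If the slopes of $\sigma$ lie within a known constant ratio, both bounds are matched up to logarithmic factors. Under a similar slope condition, this extends to teachers whose level sets are non-parallel hyperplanes. A single plateau in the link can rule out logarithmic bounds. With several teachers of bounded slope ratio, the optimal dependence of the query bound on the margin changes from $\epsilon^{-2}$ to $\epsilon^{-3}$.

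## 1 Introduction

This paper asks how much a *robust selective sampler* must know about its teacher. Such a learner classifies a stream $x_1,\dots,x_T\in\mathbb R^d$ and sees a label only when it pays for a query. The stream comes from an adversary that reacts to everything that has happened so far.

Dekel, Gentile and Sridharan [5], improving on [4], treated the linear noise model, in which the conditional mean $\Delta_t$ of the label equals $u^\top x_t$. Let $T_\epsilon$ count the rounds with $|\Delta_t|\le\epsilon$. For every $\epsilon$, their regret and number of queries satisfy

$$R_T\le \epsilon T_\epsilon+O\Big(\frac{d\log T}{\epsilon}\Big),\qquad N_T\le T_\epsilon+O\Big(\frac{d^2\log^2T}{\epsilon^2}\Big).\tag{1}$$

Linearity is what lets their learner stop querying, since it can extrapolate from old instances to new ones. It is also a strong assumption. Suppose each instance goes to a random editor, who answers $+1$ when $u^\top x$ exceeds a personal threshold. Then $\Delta_t=\sigma(u^\top x_t)$ for a monotone *link* $\sigma$, and $\sigma$ is linear only if the thresholds are uniformly distributed.

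We show that the link need not be known. Our algorithms are deterministic and take polynomial time. For a known constant $\kappa$, and up to logarithmic factors, the results are as follows.

- If $\sigma$ is odd and $\sigma(z)/z^{1/\kappa}$ is nondecreasing, the query bound in (1) holds, and the regret bound holds with $d^2$ in place of $d$ (Theorem 1). The link may have jumps, and its slope at the origin may be zero or infinite.
- If the slopes of $\sigma$ lie within a ratio $\kappa$, both bounds in (1) hold. They also hold for conditional means on a ball that have hyperplanes as level sets and gradient norms within a ratio $\kappa$ (Theorem 2).
- In dimension at least of order $\log T$, a plateau in the link can force regret or queries of order $\sqrt T$. So can a relative departure of order $\sqrt{(\log T)/d}$ from the model (Theorem 3).

Earlier efficient samplers for adversarial instances need a known link with slope bounded above and below [2, 4, 5]. The closest general result is that of Sekhari et al. [17], who allow any function class but do not obtain polynomial time in general. Their bounds grow with the regret of online regression over the class. With an unknown link this regret is at least of order $T^{1/3}$, the usual rate for Lipschitz regression. Their query bound also grows with the eluder dimension, which can be exponential in $d$ for the links of Theorem 1.

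For i.i.d. instances, efficient active learners with logarithmic label bounds assume either a parametric noise model [8] or a well-behaved instance distribution [19, 20]. Unknown links have been studied in passive learning [11, 14, 15], offline active regression [12], and bandits under a stability condition [3]. To our knowledge, no polynomial-time learner with polylogarithmic label bounds was known for an unknown link, even for i.i.d. instances from an arbitrary distribution.

Several ingredients are borrowed. Our forecaster is a second-order form of defensive forecasting [18], with rounding between adjacent forecasts as in [13]. See [7] for a general treatment. The test statistic $(y-p)(u^\top x-\sigma^{-1}(p))$ appears in [9, 11], and weights that cap leverage appear in [10]. The lower bounds combine nearly orthogonal vectors [6, 16] with repeated instances [17]. The new step turns the forecaster's guarantee, which is an average over queried rounds, into a certificate for an individual unqueried instance. The query rule then keeps the cost of the unknown link polylogarithmic in $T$.

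In the *multiple teacher* setting of [5], the learner must follow the most confident teachers. This requires comparing the values of different links, and ignorance of the links now has a price. For links of bounded slope ratio we prove a query bound of order $\epsilon^{-3}$ and show that this exponent is optimal (Theorem 4).

## 2 The single teacher case: setting, algorithms and results

The horizon $T\ge3$ and the confidence parameter $\delta\in(0,1)$ are known. At time $t$ the adversary picks $x_t$ with $\|x_t\|\le1$, knowing the teacher, the algorithm and the whole past. The label $y_t\in\{-1,1\}$ has conditional mean $\Delta_t$ given the past and $x_t$. The learner predicts $\hat y_t\in\{-1,1\}$, picks $Z_t\in\{0,1\}$, and sees $y_t$ only if $Z_t=1$. Its regret against the Bayes classifier and its number of queries are

$$R_T=\sum_t|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_tZ_t.$$

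We write $|A|$ for the determinant, $\|v\|_A^2=v^\top Av$, and $\operatorname{sgn}(0)=1$. Running times count arithmetic operations, and $\tilde O$ hides logarithmic factors.

A *link* is a nondecreasing map $\sigma:[-1,1]\to[-1,1]$ with $\sigma(0)=0$. The teacher *has link* $\sigma$ if $\Delta_t=\sigma(u^\top x_t)$ for a fixed $u$ with $\|u\|\le1$. For $\kappa\ge1$, a link is

- *$\kappa$-growing* if it is odd and $\sigma(z)/z^{1/\kappa}$ is nondecreasing on $(0,1]$;
- *$\kappa$-regular* if its difference quotients lie in $[\mu,\kappa\mu]$ for some $\mu>0$.

Every odd $\kappa$-regular link is $\kappa$-growing. So is $\operatorname{sgn}(z)|z|^a$ for every $a\ge1/\kappa$. The learner knows $\kappa$, but not $u$, $\sigma$ or $\mu$.

### 2.1 The forecaster

Let $\rho$ be the largest power of $1/2$ with $T\rho^2\le1$. The points $0,\pm\rho,\pm2\rho,\pm4\rho,\dots,\pm1$ cut $[-1,1]$ into $J=O(\log T)$ *bands*. Cut each band into $n_0$ equal *groups*, and more finely into $n$ equal closed *cells*, where $n$ is a multiple of $n_0$. Number the cells $I_1,\dots,I_{Jn}$ from left to right, and let $c_i$ be the endpoint of $I_i$ farther from zero. A band containing $p$ has length at most $\bar p:=\max\{|p|,\rho\}$.

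The forecaster starts from $A_0=I$ and $b_0=0$. At time $t$ it receives a vector $\psi_{t,i}$ for each cell and computes $S_i=b_{t-1}^\top A_{t-1}^{-1}\psi_{t,i}$. It chooses a forecast $p_t$ and a probability vector $\pi_t$ on the cells.

1. If $S_{Jn}\ge0$, it sets $p_t=1$ and puts all mass on the last cell.
2. Otherwise, if $S_1\le0$, it sets $p_t=-1$ and puts all mass on the first cell.
3. Otherwise it finds $i$ with $S_i>0\ge S_{i+1}$. It takes $p_t$ to be the common endpoint of these two cells, and splits the mass between them so that $\pi_{t,i}S_i+\pi_{t,i+1}S_{i+1}=0$.

Thus $p_t\in I_i$ whenever $\pi_{t,i}>0$. With $\psi_t=\sum_i\pi_{t,i}\psi_{t,i}$, the update is

$$A_t=A_{t-1}+Z_t\psi_t\psi_t^\top,\qquad b_t=b_{t-1}+Z_t(y_t-p_t)\psi_t.$$

**Lemma 1.** *Let $y_t\in[-1,1]$, and let the $\psi_{t,i}$ and $Z_t$ be determined before $y_t$ is drawn. Suppose that $\log|A_T|+2\log(1/\delta)\le D$ always holds. With probability at least $1-\delta$, for all $t'\le T$ and all $\theta$,*

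$$\sum_{t\le t'}Z_t(\Delta_t-p_t)\,\theta^\top\psi_t\le3\sqrt D\,\|\theta\|_{A_{t'}}.$$

The idea behind both algorithms is that $u^\top x_t-\sigma^{-1}(p_t)$ is linear in the unknown pair $(u,\sigma^{-1})$. Up to discretization it can therefore be written as $\theta^\top\psi_t$. It has the sign of $\Delta_t-p_t$, so nothing cancels in the sum, and Lemma 1 forces $\|\theta\|_{A_t}$ to be small. Whenever $\|\psi_t\|_{A_{t-1}^{-1}}$ is also small, $u^\top x_t$ must have the sign of $p_t$. Neither $u$ nor $\sigma$ is ever estimated.

### 2.2 Growing links

For a large absolute constant $C_0$, set

$$D=C_0\big(\kappa^2d\log^2T+\kappa^4\log^4T+\log(1/\delta)\big),\qquad n_0=\lceil2\kappa\rceil,\qquad\Lambda=\rho^{-\kappa}.$$

Let $n$ be the least multiple of $n_0$ with $n\ge12\kappa\sqrt D$.

The algorithm runs a family of *tests*. A test $\alpha$ has a set of cells $\mathcal I_\alpha$, a vector $\xi^\alpha_{t,i}$ for each $i\in\mathcal I_\alpha$, a cap $\gamma_\alpha$, and a matrix $H_\alpha$ that starts at the identity.

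- Each group $G$ not contained in $[-\rho,\rho]$ has a *level test*, whose cells are those of $G$. Here $\xi^G_{t,i}=(\Lambda x_t,e_i)$, where $e_i$ is the indicator vector of cell $i$ within $G$. The cap is $\gamma_G=c_G/(96\kappa\sqrt D)$, where $c_G$ is the distance from $G$ to zero.
- Each $r\in\{\rho,2\rho,4\rho,\dots,1\}$ has a *scale test*, whose cells are those with $|c_i|\le r/2$. Here $\xi^r_{t,i}=\Lambda x_t$ and $\gamma_r=r/(12\sqrt D)$.

Level tests certify predictions. Scale tests prevent instances of large margin from receiving small forecasts too often.

> **Algorithm 1: Sampler for growing links**
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$. For each test $\alpha$ and each $i\in\mathcal I_\alpha$, set $\omega^\alpha_{t,i}=\min\{1,\ \gamma_\alpha/\|\xi^\alpha_{t,i}\|_{H_\alpha^{-1}}\}$.
> 2. If $\omega^G_{t,i}=1$ for some level test $G$ and cell $i\in\mathcal I_G$, predict $\operatorname{sgn}(c_i)$ and end the round without a query.
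> 3. Let $\psi_{t,i}$ have one block per test, equal to $\omega^\alpha_{t,i}\xi^\alpha_{t,i}$ if $i\in\mathcal I_\alpha$ and to zero otherwise. Obtain $p_t$ and $\pi_t$ from the forecaster.
> 4. Predict $\operatorname{sgn}(p_t)$, query $y_t$, and update the forecaster.
> 5. Add $\sum_{i\in\mathcal I_\alpha}\pi_{t,i}(\omega^\alpha_{t,i})^2\,\xi^\alpha_{t,i}(\xi^\alpha_{t,i})^\top$ to each $H_\alpha$.

The time per round is polynomial in $d$, $\kappa$ and $\log(T/\delta)$.

**Theorem 1.** *Let the teacher have a $\kappa$-growing link. With probability at least $1-\delta$, Algorithm 1 has no regret on unqueried rounds, and for all $\epsilon\in(0,1]$,*

$$N_T\le2T_\epsilon+O\Big(\frac{\kappa^2D^2}{\epsilon^2}\Big),\qquad R_T\le2\epsilon T_\epsilon+O\Big(\frac{\kappa^2D^2\log^2T}{\epsilon}\Big).$$

### 2.3 Regular links and non-parallel level sets

Two-sided slope bounds remove the extra factor $d$ from the regret and allow a larger model. Let each instance come with a vector $\tilde x_t\in\mathbb R^k$, $\|\tilde x_t\|\le1$, of features on which the noise level may depend.

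For $B\ge1$ and $h\ge0$, call the teacher *$(\kappa,B,h)$-flat* if there exist

- a vector $u$ with $\|u\|\le B$,
- a $B$-Lipschitz curve $c\mapsto v_c\in\mathbb R^k$ on $[-1,1]$ with $v_0=0$, and
- numbers $\Delta_t^\circ$ with $|\Delta_t-\Delta_t^\circ|\le h|\Delta_t^\circ|$,

such that for all $t$ and $c$,

$$u^\top x_t-v_c^\top\tilde x_t=a_{t,c}\,(\Delta_t^\circ-c)\quad\text{for some }a_{t,c}\in[1/\kappa,1].\tag{2}$$

In words, each level of $\Delta^\circ$ is cut out by its own hyperplane, and the adversary may distort $\Delta^\circ$ by a relative error $h$.

**Proposition 1.** *(a) A teacher with a $\kappa$-regular link is $(\kappa,1,0)$-flat with $k=1$ and $\tilde x_t=1$.*

*(b) Let $\Delta_t=f(x_t)$, where $f$ is $C^1$ on the closed ball $\Omega$ of radius 3, $|f|\le1$ on the unit ball, and $0<\mu\le\|\nabla f\|\le\kappa\mu$. Suppose every level set that meets the unit ball is the intersection of $\Omega$ with a hyperplane. Then the teacher is $(\kappa,4,0)$-flat when $(x_t,1)/\sqrt2$ is used both as the instance and as $\tilde x_t$.*

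For flat teachers, set

$$n_0=\lceil400\kappa^2B^2(J+1)\rceil,\qquad D=2(d+kJn_0)\log(1+T)+1+2\log(1/\delta),\qquad\lambda=\frac{D}{(J+1)B^2}.$$

Thus $D=O(d\log T+\kappa^2B^2k\log^3T+\log(1/\delta))$ and $\lambda\ge2$. Let $n$ be the least multiple of $n_0$ with $n\ge30\kappa\sqrt D$. Define $\phi_i\in\mathbb R^{Jn}$ by $\phi_i(j)=\sqrt n\,|I_j|$ if $I_j$ lies between $0$ and $c_i$, and $\phi_i(j)=0$ otherwise.

> **Algorithm 2: Sampler for flat teachers**
>
> For $t=1,\dots,T$:
> 1. Give the forecaster $\psi_{t,i}=\lambda^{-1/2}(x_t,\ \phi_i\otimes\tilde x_t)$. Obtain $p_t$ and $\psi_t$.
> 2. Predict $\operatorname{sgn}(p_t)$ and compute $r_t=\psi_t^\top A_{t-1}^{-1}\psi_t$.
> 3. If $p_t^2\le\max\{\rho^2,\ 100\kappa^2Dr_t\}$, query $y_t$ and update the forecaster.

A round takes time $O((d+kJn)^2)$. For a regular link with constant $\kappa$, this is $\tilde O(d^2)$.

**Theorem 2.** *Let the teacher be $(\kappa,B,h)$-flat, with $\kappa$ and $B$ known and $h\le1/(60\kappa\sqrt D)$. With probability at least $1-\delta$, Algorithm 2 has no regret on unqueried rounds, and for all $\epsilon>0$,*

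$$R_T\le\epsilon T_\epsilon+\frac{90\,\kappa D}{\epsilon},\qquad N_T\le T_\epsilon+\frac{600\,\kappa^2D^2}{\epsilon^2}.$$

For constant $\kappa$, an unknown regular link thus only replaces $d\log T$ in (1) by $d\log T+\log^3T$. The teachers of Proposition 1(b) replace it by $d\log^3T$.

### 2.4 Lower bounds and the i.i.d. case

The next result bounds the number of queries from below in terms of the local growth of the link.

**Theorem 3.** *Let $\sigma$ be an odd link known to the learner. Let $d\ge2$, $2\le M\le T$ and $0<z_0\le1/4$, and put*

$$\zeta=4\sqrt{\frac{\log M}{d-1}},\qquad\epsilon=\sigma(z_0),\qquad\beta=\sigma((1+\zeta)z_0)-\sigma((1-\zeta)z_0).$$

*Assume $\zeta\le1/4$, $0<\epsilon\le1/4$ and $\beta\le\epsilon/2$. There is a fixed instance sequence on which every randomized learner has*

$$\mathbb ER_T\ge\frac{\epsilon T}{8M}\qquad\text{or}\qquad\mathbb EN_T\ge\frac1{20}\min\Big\{\frac M{\epsilon^2},\frac1{\beta^2}\Big\}$$

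*against some teacher with link $\sigma$ and all $|\Delta_t|\ge\epsilon/2$. If $\Delta_t$ may differ from $\sigma(u^\top x_t)$ by a relative error $2\beta/\epsilon$, the term $1/\beta^2$ can be dropped.*

This has three consequences.

*Some growth is needed.* Suppose $\sigma$ is constant near $z_0$. Take $M=\lceil\sqrt T\rceil$ and $d\ge C_\sigma\log T$, with $C_\sigma$ large enough that $\beta=0$. Then the regret or the number of queries is $\Omega(\sqrt T)$.

*The dependence on $\kappa$ is needed.* For $\epsilon\le1/8$, let $z_0=4\epsilon/(\kappa+1)$. Give $\sigma$ slope $\kappa/2$ on $[0,z_0/2]$ and slope $1/2$ beyond. This link is $\kappa$-regular and $\kappa$-growing, and $\beta=4\zeta\epsilon/(\kappa+1)$. Take $M=\lceil\kappa^2d\rceil$ and $d\ge C\log(2\kappa)$. Sublinear regret then requires $\Omega\big(\kappa^2d/(\epsilon^2\log(\kappa d))\big)$ queries. For constant $\kappa$ this leaves a gap of $\tilde O(d)$ to our upper bounds, which we do not close.

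*The tolerance in Theorem 2 is nearly sharp.* With the same link, take $\epsilon=1/8$, $M=\lceil\sqrt T\rceil$ and $d\ge C\log T$. A distortion $h=O(\kappa^{-1}\sqrt{(\log T)/d})$ then forces regret or queries of order $\sqrt T$. For fixed $\delta$ and $d\ge\kappa^2\log^2T$, this is within a factor $O(\log T)$ of the distortion that Theorem 2 allows.

**Corollary 1.** *Let the instances be i.i.d. from any distribution on the unit ball. Let the teacher be as in Theorem 1 or Proposition 1, with known constant $\kappa$. A polynomial-time learner attains expected excess risk $\nu$ with an expected number of labels*

- *$d^2\epsilon^{-2}\,\mathrm{polylog}(d/(\epsilon\nu))$, if $|\Delta_t|>\epsilon$ almost surely;*
- *$\tilde O(d^2\nu^{-2/(1+a)})$, if $\mathbb P(|\Delta_t|\le\epsilon)=O(\epsilon^a)$ for all $\epsilon$.*

*The noise parameters are used only to choose $T$.*

## 3 The multiple teacher case: setting, algorithm and results

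There are now $K$ teachers. Teacher $j$ has its own unknown vector $u_j$ and its own unknown $\kappa$-regular link $\sigma_j$. Its label $y_{j,t}$ has conditional mean $\Delta_{j,t}=\sigma_j(u_j^\top x_t)$. Write $\boldsymbol\Delta_t=(\Delta_{1,t},\dots,\Delta_{K,t})$, and let $N_T$ count the queries to all teachers.

Fix $\tau\ge0$. For $a\in[-1,1]^K$, let $\Gamma(a)$ be the average of those $a_j$ with $|a_j|\ge\max_i|a_i|-\tau$. The regret of [5] against the confident teachers is

$$R_T^\tau=\sum_t|\Gamma(\boldsymbol\Delta_t)|\,\mathbb 1\{\hat y_t\Gamma(\boldsymbol\Delta_t)<0\}.$$

In the spirit of [17], let $T_\epsilon^\tau$ count the rounds on which $\operatorname{sgn}\Gamma(\boldsymbol\Delta_t)$ can be changed by moving each coordinate by at most $\epsilon$.

Let $m=\lceil T^{1/3}\rceil$. For each teacher $j$ and each multiple $c$ of $1/m$ in $[-1,1]$, run a copy of Algorithm 2. It uses instances $(x_t,1)/\sqrt2$, labels $(y_{j,t}-c)/2$, the values $\tilde x_t=1$ and $k=B=1$, and confidence parameter $\delta/(K(2m+1))$.

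A copy that does not request a label asserts that $\Delta_{j,t}$ lies above or below $c$, according to its prediction. These assertions confine $\Delta_{j,t}$ to a closed interval $U_j\subseteq[-1,1]$. Call $j$ a *candidate* if

$$\max_{a\in U_j}|a|\ \ge\ \max_i\min_{a\in U_i}|a|-\tau.$$

If $\operatorname{sgn}\Gamma$ is constant on $\prod_jU_j$, the learner predicts that sign and makes no query. Otherwise it predicts arbitrarily and queries only the candidate with the longest interval. The label is passed to those copies of that teacher which requested it.

**Theorem 4.** *(a) With probability at least $1-\delta$, for all $\epsilon\in(0,1]$,*

$$R_T^\tau\le N_T\le T_\epsilon^\tau+O\Big(\frac{K\kappa^2D^2}{\epsilon^3}\Big),\qquad D=O\big(d\log T+\kappa^2\log^3T+\log(K/\delta)\big).$$

*(b) Let $K=2$, $d=1$, $\tau=0$, $\kappa=3$, $\epsilon\le1/200$ and $T\ge1/\epsilon$. For every randomized learner there is a problem with $T_\epsilon^\tau=0$ on which $\mathbb ER_T^\tau\ge\epsilon T$ or $\mathbb EN_T=\Omega(\epsilon^{-3})$.*

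## 4 Proofs

In Sections 4.1–4.3, sums over $t$ run over query rounds only.

### 4.1 Proof of Lemma 1

Let $Q_t=b_t^\top A_t^{-1}b_t$. On a query round put $e=y_t-p_t$, $S=b_{t-1}^\top A_{t-1}^{-1}\psi_t$ and $r=\psi_t^\top A_{t-1}^{-1}\psi_t$. Each of the forecaster's three cases gives $eS\le0$. By the Sherman–Morrison formula,

$$Q_t-Q_{t-1}=\frac{2eS+e^2r-S^2}{1+r}\le\frac{4r}{1+r}\le4\log(1+r)=4\log\frac{|A_t|}{|A_{t-1}|}.$$

Hence $\|b_{t'}\|_{A_{t'}^{-1}}\le2\sqrt D$.

The noise $y_t-\Delta_t$ is conditionally 1-sub-Gaussian and $Z_t\psi_t$ is predictable. By [1, Theorem 1], with probability at least $1-\delta$, for all $t'$,

$$\Big\|\sum_{t\le t'}(y_t-\Delta_t)\psi_t\Big\|^2_{A_{t'}^{-1}}\le\log|A_{t'}|+2\log(1/\delta)\le D.$$

Subtract this sum from $b_{t'}$ and apply Cauchy–Schwarz. ∎

### 4.2 Proof of Theorem 1

**The inverse link.** Extend $\sigma$ by $\sigma(z)=z^{1/\kappa}$ for $z>1$, which preserves the growth condition. For $0<c\le1$, let $g(c)=\inf\{z>0:\sigma(z)\ge c\}$. For $z>0$ and $w\ge1$ we have $\sigma(z)\le z^{1/\kappa}$ and $\sigma(w^\kappa z)\ge w\sigma(z)$. Therefore

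$$g(c)\ge c^\kappa,\qquad g(c)\le g(c')\le(c'/c)^\kappa g(c)\quad(c\le c').\tag{3}$$

Put $e=z/g(c)-1$ and suppose $e\ne0$. Then

$$\sigma(z)-c\ \text{ has the sign of }e,\qquad|\sigma(z)-c|\ge\frac{c}{2\kappa}\min\{|e|,1\}.\tag{4}$$

Indeed, if $e>0$, comparison with points just above $g(c)$ gives $\sigma(z)\ge c(1+e)^{1/\kappa}\ge c(1+\log(1+e)/\kappa)$. If $-1<e<0$, comparison with points just below $g(c)$ gives $\sigma(z)\le c(1+e)^{1/\kappa}\le c(1-|e|/\kappa)$. If $e\le-1$, then $\sigma(z)\le0$.

**Deterministic bounds.** The blocks have total dimension at most $J(n_0d+n+d)$, and $\|\psi_{t,i}\|^2\le2(J+1)\Lambda^2$. So both $\log|A_T|$ and $\sum_\alpha\log|H_\alpha|$ are $O(\kappa(\kappa d+n)\log^2T)$. Since $n\le15\kappa\sqrt D$, both are at most $D-2\log(1/\delta)$ when $C_0$ is large enough. Lemma 1 applies, and we work on its event.

Let $m_\alpha=\sum_t\sum_{i\in\mathcal I_\alpha}\pi_{t,i}\mathbb 1\{\omega^\alpha_{t,i}<1\}$. A vector whose weight is below one has weighted $H_\alpha^{-1}$-norm exactly $\gamma_\alpha$. We have $|I+X|\ge1+\operatorname{tr}X$ for $X\succeq0$, and $\log(1+x)\ge x/2$ on $[0,1]$. Summing the increments of the log-determinants gives

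$$\sum_\alpha\gamma_\alpha^2m_\alpha\le2D.\tag{5}$$

On a query round every level weight is below one, so $m_G$ is the entire mass placed on $G$. Consequently

$$\sum_tp_t^2\le P:=\sum_{t,i}\pi_{t,i}c_i^2\le T\rho^2+\sum_G4c_G^2m_G=O(\kappa^2D^2).\tag{6}$$

If $\theta$ is supported on block $\alpha$, Jensen's inequality gives $\|\theta\|_{A_t}\le\|\theta\|_{H_\alpha}$ at all times. We use Lemma 1 in this form.

**Unqueried rounds have no regret.** Fix a level test $G$. By symmetry we may assume that $G$ lies on the positive side. Write $\gamma=\gamma_G$ and define

$$\theta=\frac1{g(c_G)}\Big(\frac u\Lambda,\ \big(-g(c_i)\big)_{i\in\mathcal I_G}\Big),\qquad F_{t,i}=\theta^\top\xi^G_{t,i}=\frac{u^\top x_t-g(c_i)}{g(c_G)}.$$

Since $c_i/c_G\le1+1/n_0$, (3) gives $1\le g(c_i)/g(c_G)\le2$. It also gives $\Lambda g(c_G)\ge1$. Hence $\|\theta\|^2\le1+4n\le1/(4\gamma^2)$.

Put $s=c_G/(4\kappa)=24\gamma\sqrt D$ and $\eta=1/(3\sqrt D)$. By (4), if $F_{t,i}\ne0$ then $\Delta_t-c_i$ has the sign of $F_{t,i}$, and

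$$|\Delta_t-c_i|\ge s\min\{|F_{t,i}|,1\}.$$

Moreover, $|c_i-p_t|\le c_G/n\le s\eta$ whenever $\pi_{t,i}>0$.

Let $V_t$ be the value of $\|\theta\|_{H_G}^2$ after round $t$. We show by induction that $V_t<1/\gamma^2$. This holds at time zero. Suppose it holds before round $t'$, and put $f_{t,i}=\omega^G_{t,i}F_{t,i}$.

For $t\le t'$, the cap gives $|f_{t,i}|\le\gamma\sqrt{V_{t-1}}<1$. Since the weights are at most one, $|f_{t,i}|\le\min\{|F_{t,i}|,1\}$. Whenever $\pi_{t,i}>0$, it follows that

$$f_{t,i}(\Delta_t-p_t)\ge sf_{t,i}^2-s\eta|f_{t,i}|\ge\tfrac s2\big(f_{t,i}^2-\eta^2\big).$$

Multiply by $\pi_{t,i}$, sum, and apply Lemma 1:

$$\tfrac s2\big(V_{t'}-\|\theta\|^2-\eta^2m_G\big)\le3\sqrt{DV_{t'}}.$$

By (5), $\eta^2m_G\le1/(4\gamma^2)$. So $v=\gamma\sqrt{V_{t'}}$ satisfies $v^2\le\frac12+\frac v4$, which implies $v<1$. This completes the induction.

If the algorithm stops in step 2 at a cell $i$ of $G$, then $|F_{t,i}|\le\gamma\sqrt{V_{t-1}}<1$. Hence $u^\top x_t>g(c_i)-g(c_G)\ge0$, and the prediction $+1$ has no regret.

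**Counting queries.** Let $N(r)$ count the query rounds with $|\Delta_t|\ge r$, and call these rounds *high*. Fix a scale test $r$. Put $\theta=u/(\Lambda g(r))$, so that $\|\theta\|\le1$, and let $F_t=u^\top x_t/g(r)$.

The weight $\omega_t$ of this test does not depend on the cell. Let $q_t$ be the mass of $\pi_t$ on $\mathcal I_r$. If $q_t>0$ then $|p_t|\le r/2$, and since $\sigma$ is odd:

- on a high round, $|F_t|\ge1$ and $F_t(\Delta_t-p_t)\ge r|F_t|/2$;
- on any other query round, $|F_t|\le1$ and $F_t(\Delta_t-p_t)\ge-|p_t|$.

Let $Y=\sum_{t\text{ high}}q_t\omega_t|F_t|$, and let $V$ be the final value of $\|\theta\|_{H_r}^2$. The cap gives $\omega_t|F_t|\le\gamma_r\sqrt V$. Thus $V\le1+N_T+\gamma_r\sqrt V\,Y$, and so $\sqrt V\le\sqrt{1+N_T}+\gamma_rY$. Lemma 1 and (6) now give

$$\frac r2Y\le\sum_t|p_t|+3\sqrt{DV}\le\sqrt{N_TP}+3\sqrt{D(1+N_T)}+\frac r4Y.$$

The total mass of the high rounds is $N(r)$. At most $4P/r^2$ of it lies outside $\mathcal I_r$. Of the rest, at most $m_r$ has $\omega_t<1$, and at most $Y$ has $\omega_t=1$. By (5) and (6),

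$$N(r)=O\Big(\frac{\kappa D\sqrt{N_T}}r+\frac{\kappa^2D^2}{r^2}\Big).\tag{7}$$

Rounding down extends (7) to all $r\in[\rho,1]$. For $r<\rho$ it is trivial, because $r^{-2}>T$.

Now $N_T\le T_\epsilon+N(\epsilon)\le T_\epsilon+N_T/2+O(\kappa^2D^2/\epsilon^2)$, which is the query bound. For the regret we may assume $\epsilon\ge1/T$. Then

$$R_T\le\epsilon T_\epsilon+\sum_{j\ge0:\ 2^j\epsilon\le1}2^{j+1}\epsilon\,N(2^j\epsilon)\le\epsilon T_\epsilon+O\Big(\kappa D\sqrt{N_T}\log T+\frac{\kappa^2D^2}\epsilon\Big).$$

The last term is at most $\epsilon N_T/2+O(\kappa^2D^2\log^2T/\epsilon)$. Substituting the query bound finishes the proof. ∎

### 4.3 Proof of Theorem 2

**The query rule bounds the determinant.** Cells have length at most $1/n$, so $\|\phi_i\|^2\le|c_i|\le1$. Hence $\|\psi_t\|\le1$ and $r_t\le1$, which gives $\sum_tr_t\le2\log|A_T|$. By the query rule,

$$P:=\sum_t\bar p_t^{\,2}\le1+200\kappa^2D\log|A_T|.\tag{8}$$

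Let $\mathcal E$ be the subspace of vectors $(x,(w_j)_j)$ in which $w_j\in\mathbb R^k$ is the same for all cells $j$ of a group. It has dimension $d+kJn_0$.

The vector $\phi_i$ is constant on every group except possibly the one containing $I_i$. Its squared norm on that group is at most $(n|I_i|)^2/n_0$. By convexity, the component of $\psi_t$ orthogonal to $\mathcal E$ has squared norm at most $\bar p_t^{\,2}/(\lambda n_0)$.

Apply Fischer's determinant inequality to $\mathcal E$ and $\mathcal E^\perp$, and use $\log|I+X|\le\operatorname{tr}X$ on the second factor. Together with (8) and the choice of $n_0$, this gives

$$\log|A_T|\le(d+kJn_0)\log(1+T)+\frac P{\lambda n_0}\le(d+kJn_0)\log(1+T)+\frac12+\frac12\log|A_T|.$$

Therefore $\log|A_T|+2\log(1/\delta)\le D$ and $P\le201\kappa^2D^2$. Lemma 1 applies, and we work on its event.

**The teacher as a vector.** Let $c_j^-$ be the endpoint of $I_j$ nearer to zero, and define

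$$\theta=\sqrt\lambda\,\Big(u,\ \Big(-\frac{v_{c_j}-v_{c_j^-}}{\sqrt n\,|I_j|}\Big)_j\Big).$$

Then $\|\theta\|^2\le\lambda(J+1)B^2=D$. Telescoping gives $\theta^\top\psi_{t,i}=u^\top x_t-v_{c_i}^\top\tilde x_t$. Averaging (2) over $\pi_t$ shows that on every round

$$\theta^\top\psi_t=a_tE_t,\qquad E_t=\Delta_t^\circ-q_t.$$

Here $a_t\in[1/\kappa,1]$, and $q_t$ is a convex combination of the $c_i$ with $\pi_{t,i}>0$. In particular $|q_t-p_t|\le\bar p_t/n$.

Put $\eta=1/n+2h\le1/(15\kappa\sqrt D)$, so that $\eta^2P\le D$. Since $|\Delta_t-\Delta_t^\circ|\le h|E_t|+2h\bar p_t$,

$$(\Delta_t-p_t)\,\theta^\top\psi_t\ge(1-h)a_tE_t^2-a_t|E_t|\,\eta\bar p_t\ge\tfrac12a_tE_t^2-\eta^2\bar p_t^{\,2}.$$

Let $W_{t'}=\sum_{t\le t'}a_tE_t^2$. Since $a_t\le1$, we have $\|\theta\|^2_{A_{t'}}\le D+W_{t'}$. Lemma 1 yields $W_{t'}/2-D\le3\sqrt{D(D+W_{t'})}$, and solving gives

$$\|\theta\|^2_{A_{t'}}\le D+W_{t'}\le42D.$$

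**Conclusion.** If the query condition fails, then $\bar p_t=|p_t|$ and

$$|\Delta_t^\circ-p_t|\le\kappa\sqrt{42Dr_t}+|p_t|/n<|p_t|.$$

So $p_t\Delta_t>0$, and the round has no regret.

Over the query rounds, $\sum_t(\Delta_t^\circ-p_t)^2\le2\kappa W_T+2P/n^2\le83\kappa D$. A round with $\hat y_t\Delta_t<0$ has $|\Delta_t^\circ|\le|\Delta_t^\circ-p_t|$. Since $\Delta_t^2\le1.04(\Delta_t^\circ)^2$,

$$\sum_t\Delta_t^2\,\mathbb 1\{\hat y_t\Delta_t<0\}\le90\kappa D,\qquad\sum_t\Delta_t^2\le1.04\,(166\kappa D+2P)\le600\kappa^2D^2.\tag{9}$$

Splitting the rounds according to whether $|\Delta_t|\le\epsilon$ gives both bounds. ∎

**Remark.** The proof allows labels in $[-1,1]$. It also allows requests to be refused before $y_t$ is drawn, in which case $Z_t=0$. It remains true that $p_t\Delta_t>0$ whenever no label is requested, and that (9) holds over the granted requests.

### 4.4 Proofs of Proposition 1 and Corollary 1

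*Proposition 1(a).* Extend $\sigma$ to $\mathbb R$ with slope $\mu$, and note that $\mu\le\sigma(1)\le1$. Then (2) holds with the vector $\mu u$ and the curve $v_c=\mu\sigma^{-1}(c)$.

*Proposition 1(b).* Let $[c_-,c_+]$ be the range of $f$ on the unit ball. For $c$ in this range, let $\ell_c(x)=n_c^\top x-b_c$ be the signed distance to the level hyperplane, so that $\|n_c\|=1$ and $|b_c|\le1$. Since $\nabla f\neq0$, we can orient $\ell_c$ to have the sign of $f-c$ on $\Omega$. We claim that for $\|x\|\le1$,

$$\mu|\ell_c(x)|\le|f(x)-c|\le\kappa\mu|\ell_c(x)|.\tag{10}$$

The ball of radius $|\ell_c(x)|\le2$ about $x$ lies in $\Omega$ and touches the hyperplane. This gives the upper bound. For the lower bound, suppose that $f(x)>c$ and take $0<\mu'<\mu$. The function $f(\cdot)+\mu'\|\cdot-x\|$ has no local minimum inside that ball, so it is minimized on the boundary, where $f\ge c$. Hence $f(x)\ge c+\mu'|\ell_c(x)|$. The case $f(x)<c$ is symmetric.

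Now let $c<c'$ lie in the range, and pick $x$ in the unit ball with $f(x)=c$. If $n_{c'}\ne n_c$, let $w$ be the unit vector along $n_{c'}-n_c$. Then $n_c^\top w\le0$, so $f(x+2w)\le c$, and therefore

$$0\ge\ell_{c'}(x+2w)=\ell_{c'}(x)+\|n_{c'}-n_c\|.$$

By (10), $\|n_{c'}-n_c\|\le(c'-c)/\mu$. It follows that $|b_{c'}-b_c|=|(n_{c'}-n_c)^\top x-\ell_{c'}(x)|\le2(c'-c)/\mu$.

Let $u_c$ be the coefficient vector of $\mu\ell_c$ with respect to $(x,1)/\sqrt2$. It is $\sqrt{10}$-Lipschitz in $c$. For $c$ beyond $c_\pm$, use the affine function $\mu\ell_{c_\pm}-(c-c_\pm)$ instead. This preserves the Lipschitz bound and keeps the ratio to $f-c$ in $[1/\kappa,1]$ on the unit ball.

Take $u=u_0$ and $v_c=u_0-u_c$. The affine function at level zero is bounded by $|f|\le1$ on the unit ball, so $\|u\|\le\sqrt2$. ∎

*Corollary 1.* Run the appropriate algorithm with $\delta=1/T$, and output its prediction rule from a uniformly random round. The expected excess risk is $\mathbb ER_T/T$. In the second case choose $\epsilon$ of order $\nu^{1/(1+a)}$. In both cases take $T=\tilde\Theta(d^2/(\epsilon\nu))$, and substitute $\mathbb ET_\epsilon=T\,\mathbb P(|\Delta_t|\le\epsilon)$ into Theorem 1 or 2. ∎

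### 4.5 Proof of Theorem 3

**Lemma 2.** *Fix an instance sequence split into $M$ blocks, each of length at least $T/(2M)$. Consider laws $0,1,\dots,M$ under which the labels are independent, with means in $[-\frac12,\frac12]$. Suppose that:*

- *on block $i$, predicting $-1$ costs regret at least $\epsilon_0$ under law $0$, and predicting $+1$ costs at least $\epsilon_0$ under law $i$;*
- *the means $\mu_0,\dots,\mu_M$ of each label satisfy $\sum_i(\mu_i-\mu_0)^2\le\chi$.*

*Then every learner has $\mathbb E_0N_T\ge M/(4\chi)$, or has expected regret at least $\epsilon_0T/(8M)$ under one of the laws.*

*Proof.* For a single label, the Kullback–Leibler divergence is at most $(\mu_i-\mu_0)^2/(1-\mu_i^2)\le2(\mu_i-\mu_0)^2$. Let $\mathbb P_i$ be the distribution of the learner's view under law $i$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\chi\,\mathbb E_0N_T$.

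If $\mathbb E_0N_T<M/(4\chi)$, then some $i$ has divergence at most $1/2$. By Pinsker's inequality, $\mathbb P_0(\hat y_t=-1)+\mathbb P_i(\hat y_t=1)\ge1/2$ for every $t$. Summing over block $i$ shows that the two expected regrets add up to at least $\epsilon_0T/(4M)$. ∎

To prove the theorem, draw $w_1,\dots,w_M$ uniformly from $\{\pm1\}^{d-1}/\sqrt{d-1}$. By Hoeffding's inequality, a given pair has $|w_i^\top w_j|>\zeta/2$ with probability at most $2/M^2$. We can therefore fix vectors for which no pair does.

Block $j$ repeats the instance $(1,w_j)/\sqrt2$. Law $0$ uses $u=\sqrt2z_0(1,0)$, and law $i$ uses $u=\sqrt2z_0(1,-2w_i)$. These vectors have norm at most one.

Under law $0$ every mean is $\epsilon$. Under law $i$ the mean is $-\epsilon$ on block $i$, and within $\beta$ of $\epsilon$ on every other block. Apply Lemma 2 with $\epsilon_0=\epsilon$ and $\chi=4\epsilon^2+M\beta^2$.

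If a relative error $2\beta/\epsilon$ is allowed, law $i$ may use mean exactly $\epsilon$ outside block $i$. Then $\chi=4\epsilon^2$. ∎

### 4.6 Proof of Theorem 4

*(a)* Consider the copy $(j,c)$, and drop the index $j$. Its label has mean $\Delta_t'=(\Delta_t-c)/2$. With $\sigma$ extended as in Proposition 1(a), for every level $q\in[-1,1]$,

$$\tfrac\mu2\big(u^\top x_t-\sigma^{-1}(c+2q)\big)=a\,(\Delta_t'-q)\quad\text{for some }a\in[1/\kappa,1].$$

So this copy faces a $(\kappa,1,0)$-flat teacher, with vector $\frac\mu{\sqrt2}(u,-\sigma^{-1}(c))$ and curve $v_q=\frac\mu2(\sigma^{-1}(c+2q)-\sigma^{-1}(c))$.

By the remark in Section 4.3 and a union bound, with probability at least $1-\delta$ all assertions are correct and every copy satisfies (9). Unqueried rounds then have no regret, so $R_T^\tau\le N_T$.

On $\prod_jU_j$ a non-candidate is never confident, so $\Gamma$ depends there only on the candidates' coordinates. Hence, on a query round not counted by $T_\epsilon^\tau$, the queried teacher has an interval longer than $\epsilon$.

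If $\epsilon<8/m$, the bound follows from $N_T\le T$. Otherwise choose a multiple $\eta$ of $1/m$ in $[\epsilon/8,\epsilon/4]$. An interval longer than $\epsilon$ contains two multiples of $\eta$ in its interior, and both corresponding copies requested the label. One of them has $|\Delta_t'|\ge\eta/4$, and we charge the round to that copy.

By (9), each copy is charged $O(\kappa^2D^2/\eta^2)$ times. Only $O(K/\eta)$ copies can be charged, which proves the bound.

*(b)* Let $M=\lfloor1/(96\epsilon)\rfloor$, and let block $i$ repeat $x^{(i)}=\frac12+48\epsilon i$. Take $u_1=1$, $u_2=-1$ and $\sigma_2(z)=z/4$.

Under law $0$, let $\sigma_1$ be odd and piecewise linear through the origin and the points $(x^{(i)},\,x^{(i)}/4+3\epsilon)$, with slope $1/4$ after the last point. Under law $i$, lower its value at $x^{(i)}$ by $6\epsilon$. All slopes lie in $[1/8,3/8]$, so the links are 3-regular.

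The two confidences always differ by $3\epsilon$, and the larger is at least $1/8$. Hence $T_\epsilon^\tau=0$. On block $i$ we have $\Gamma\ge1/8$ under law $0$ and $\Gamma\le-1/8$ under law $i$. Lemma 2 with $\epsilon_0=1/8$ and $\chi=36\epsilon^2$ gives $\mathbb EN_T\ge M/(144\epsilon^2)$ or $\mathbb ER_T^\tau\ge T/(64M)\ge\epsilon T$. ∎
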